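# Minimax rates for factorial Gaussian graphical models with an application to time courses with few replicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorial Gaussian graphical models let some entries of the precision matrix of a dynamic network be equal across time and others vary freely. With few replicates, the varying entries cannot be estimated, and it is unclear how much can still be learned about the constant ones. In this paper, we determine the minimax rate as the number $T$ of time points grows. We fix the numbers $p$ of genes and $N$ of replicates, and assume a bounded spectrum and first-order dependence with a constant lag one block.

For any identifiable linear restrictions at lag zero that admit the identity matrix, the minimax squared error has the order of a Cramér–Rao bound in which the score is made orthogonal to all polynomials of degree $\log T$ in the nuisance statistics. This includes the models whose semiparametric information is zero, and shows that one replicate gives the rate $1/T$ up to a power of $\log T$.

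Suppose that the diagonal entries and the links of a graph $G$ vary. A constant link then has rate exactly $1/T$ if and only if its endpoints are not globally linked, in the sense of rigidity theory, in the cone over $G$ in $\mathbb R^N$. If $N=1$ or $G$ is decomposable, its rate is $(\log T)^{(k-N+1)_+/2}/T$, where $k$ is the size of a smallest set separating its endpoints.

## 1 Introduction

Time-course experiments in genomics often have many more time points than replicates. The factorial Gaussian graphical model (fGGM) of Wit and Abbruzzo (2015) is designed for this setting. An entry of the precision matrix may carry a *unit effect*, which is the same at all times, or an *interaction effect*, which takes a new value at each time. Vinciotti et al. (2016) study a penalized estimator for this model as the number of replicates grows. Their application has two biological replicates and uses only unit effects.

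When both kinds of effect are present, every time point brings new parameters. This is the incidental parameter problem of Neyman and Scott (1948), and the likelihood may even be unbounded. We ask how well the constant part of a network can be estimated while the rest changes arbitrarily, and how the answer depends on the number of replicates.

Several methods estimate a structure shared by many graphical models (Guo et al., 2011; Hara and Washio, 2013). Tran et al. (2020) recover a common graph when each group has more than three times as many observations as the maximal degree. Zhang et al. (2021) allow very small groups, but require the average covariance to be close to the inverse of the common precision matrix.

The classical remedy for incidental parameters is to condition on their sufficient statistics (Andersen, 1970; Lindsay, 1983). With few replicates these statistics can determine the statistic of interest, so that nothing is left after conditioning. Zero-information problems have been studied in particular models (Ishwaran, 1996; Chamberlain, 2010; Graham and Powell, 2012), and Polyanskiy and Wu (2019) characterize rates for linear functionals of a mixing distribution through a modulus of continuity. We are not aware of a minimax rate for a common parameter of a precision matrix in the zero-information case.

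Our main result gives this rate for general linear restrictions at lag zero, under the assumptions of Section 2.1. It builds on two known ideas. The first is the projection of a score on a Bhattacharyya basis (Waterman and Lindsay, 1996; Bonhomme et al., 2024). The second is polynomial approximation of logarithmic degree in functional estimation (Lepski et al., 1999; Cai and Low, 2011). We show that the projected information of order $\log T$ determines the minimax risk up to constants, with $N$ fixed.

For graphs, the result leads to rigidity theory. That theory is known to govern the existence of the maximum likelihood estimator (Gross and Sullivant, 2018; Bernstein et al., 2024; Bernstein, 2026). Here *global* rigidity turns out to be the exact obstruction to the parametric rate.

In Section 2, we describe the model, construct an estimator and prove that its rate is optimal. In Section 3, we compute rates for graphs and derive the consequences for model selection. Section 4 contains three applications, including regression without residual degrees of freedom. Two technical lemmas are proved in the Appendix.

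## 2 Dynamic network model

### 2.1 Factorial model with unit and interaction effects

We observe $N\ge1$ independent copies of a centred Gaussian vector $(Y_1^\top,\dots,Y_T^\top)^\top$, with $Y_t\in\mathbb R^p$. Its precision matrix $\Theta$ has blocks

$$\Theta_{tt}=A+\Lambda_t,\qquad \Theta_{t(t+1)}=B,\qquad \Theta_{ts}=0\quad\text{for }|t-s|>1. \tag{1}$$

Here $A\in\mathcal A$ and $B\in\mathcal B$ contain the unit effects, and the $\Lambda_t\in\mathcal L$ contain the interaction effects. The sets $\mathcal A$ and $\mathcal L$ are given linear spaces of symmetric matrices. The set $\mathcal B$ is a given linear space of $p\times p$ matrices, possibly $\{0\}$. No relation is imposed among $\Lambda_1,\dots,\Lambda_T$.

Throughout the paper we assume, for fixed $0<a<1<b$, that

$$\mathcal A\cap\mathcal L=\{0\},\qquad I\in\mathcal A+\mathcal L,\qquad aI\preceq\Theta\preceq bI. \tag{2}$$

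The first condition makes $A$ identifiable. The second holds whenever every diagonal entry carries one of the two effects. Under (2), the matrices $A$, $B$ and $\Lambda_t$ are bounded.

For a non-zero linear functional $\ell$ on $\mathcal A$, such as the strength of one link, the minimax risk is

$$R_T(\ell)=\inf_{\hat\ell}\sup_\Theta E\{\hat\ell-\ell(A)\}^2,$$

where $\Theta$ ranges over the matrices satisfying (1) and (2).

Positive constants $c,C$ may depend on $p,N,a,b$, the three spaces and $\ell$, and may change from line to line. The symbol $\asymp$ denotes equality up to such constants for large $T$ or $n$. We write $|\cdot|$ for the Euclidean and Frobenius norms.

### 2.2 Projected information and a tapered score estimator

The data at time $t$ form an $N\times p$ matrix $y_t$. Put $D=Np$. For $y\in\mathbb R^{N\times p}$ and a basis $L_1,\dots,L_m$ of $\mathcal L$, let

$$q_M(y)=\tfrac12\operatorname{tr}(yMy^\top),\qquad U(y)=(q_{L_1}(y),\dots,q_{L_m}(y)).$$

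Thus $U(y_t)$ is the sufficient statistic for $\Lambda_t$. Let $\mathcal P_n$ be the space of functions of $y$ that are polynomials of degree at most $n$ in $U(y)$.

Write $\phi_\sigma$ for the density of $N(0,\sigma^2I_D)$. The inner product and norm of $L^2(\phi_\sigma)$ are $\langle\cdot,\cdot\rangle_\sigma$ and $\|\cdot\|_\sigma$, and we omit the index when $\sigma=1$. The *projected information of order $n$* is the quadratic form

$$J_n(A)=\min_{P\in\mathcal P_n}\|q_A-P\|^2,\qquad A\in\mathcal A. \tag{3}$$

It decreases with $n$ and is computed by a finite least squares problem. Since $q_A$ and $U$ are homogeneous of degree two,

$$\min_{P\in\mathcal P_n}\|q_A-P\|_\sigma^2=\sigma^4J_n(A). \tag{4}$$

We need three standard polynomial inequalities, which are proved in the Appendix.

**Lemma 1.** *Let $f$ be a polynomial of degree at most $4n$ on $\mathbb R^D$, with $n\ge1$, and let $f_j$ be its homogeneous part of degree $2j$. Then*

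(i) $|\partial^\alpha f(0)|\le Cn^{D/4+|\alpha|/2}\|f\|$ *for $|\alpha|\le2$;*

(ii) $|f(y)|\le Cn^{D/2}\|f\|e^{|y|^2/4}$ *for $y\in\mathbb R^D$;*

(iii) $|f_j(y)|\le C^n\|f\|\,|y|^{2j}/j!$ *for $y\in\mathbb C^D$.*

They imply that the information cannot decay quickly.

**Lemma 2.** *For all $n\ge1$ and $A\in\mathcal A$,*
$$J_n(A)\ge c\,n^{-D/2-2}|A|^2,\qquad J_n(A)\le CJ_{2n}(A).$$

*Proof.* For $P\in\mathcal P_n$, the quadratic part of $q_A-P$ is $q_{A-\Lambda}$ for some $\Lambda\in\mathcal L$. By (2), $|A-\Lambda|\ge c|A|$. Lemma 1(i) gives the first inequality.

Now let $f=q_A-P$ attain $J_{2n}(A)$. Its truncation $\sum_{j\le n}f_j$ has the form $q_A-\tilde P$ with $\tilde P\in\mathcal P_n$. Lemma 1(iii) and $\||y|^{2j}\|\le C^jj!$ give $\|f_j\|\le C^n\|f\|$. For $\sigma<1$ we have $\phi_\sigma\le\sigma^{-D}\phi$, so (4) yields
$$\sigma^2J_n(A)^{1/2}\le\|f\|_\sigma+\sum_{n<j\le2n}\sigma^{2j}\|f_j\|\le\{\sigma^{-D/2}+n(C\sigma^2)^n\}\|f\|.$$
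A small fixed $\sigma$ gives the second inequality. □

In particular, multiplying $n$ by a constant changes $J_n$ only by a bounded factor. We estimate $\vartheta=(A,B)$ in two steps.

**Pilot estimate.** Let $Z_t=(Y_{t-1},Y_t,Y_{t+1})\in\mathbb R^{3p}$ be taken from the first replicate. Put $\eta=T^{-1/(12p+24)}$, $\omega_t=\exp\{-|Z_t|^2/(2\eta^2)\}$ and
$$\tilde\Omega=\eta^{-4}\Big(\eta^2I-\frac{\sum_{1<t<T}\omega_tZ_tZ_t^\top}{\sum_{1<t<T}\omega_t}\Big).$$
Map the central block of $\tilde\Omega$ to $\mathcal A$ by a fixed linear projection that vanishes on $\mathcal L$. Project the block to its right onto $\mathcal B$. Finally, project this pair onto a fixed ball containing all admissible values of $\vartheta$, and call the result $\tilde\vartheta$.

**Final estimate.** Let $n=2\lceil\log T\rceil$. Let $\sigma$ be a small constant, chosen in the proof below, and let $\Pi$ be the orthogonal projection onto $\mathcal P_n$ in $L^2(\phi_\sigma)$. For $\zeta=(A,B)\in\mathcal A\times\mathcal B$, define
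$$x_t(B)=y_{t-1}B+y_{t+1}B^\top,\qquad v_t(\zeta;y)=q_A(y)+\operatorname{tr}\{x_t(B)y^\top\},$$
$$r_t(\zeta;y)=v_t(\zeta;y)-\Pi q_A(y).$$
Let $\mathcal T$ be the set of even $t<T$ with $|y_{t-1}|^2+|y_{t+1}|^2\le1$. The *tapered score* at $\vartheta$ is the linear functional

$$\Psi(\vartheta)[\zeta]=\sum_{t\in\mathcal T}r_t(\zeta;y_t)\,e^{v_t(\vartheta;y_t)}\,\phi_\sigma(y_t). \tag{5}$$

At the true parameter, the exponential factor cancels the unit effects in the density, as in the interaction screening method of Vuffray et al. (2016).

Put $\|\zeta\|_J^2=J_n(A)+|B|^2$ and let $\|\cdot\|_*$ be the dual norm. The estimator $\hat\vartheta=(\hat A,\hat B)$ minimizes $\|\Psi(\vartheta)\|_*$ subject to $|\vartheta-\tilde\vartheta|\le\eta$.

### 2.3 Asymptotic properties

**Theorem 1.** *Under (1) and (2), with $p$ and $N$ fixed, every non-zero linear functional $\ell$ on $\mathcal A$ satisfies*
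$$R_T(\ell)\asymp\frac1T\max_{A\in\mathcal A\setminus\{0\}}\frac{\ell(A)^2}{J_{\lceil\log T\rceil}(A)}.$$
*The estimator $\ell(\hat A)$ attains this rate for every $\ell$, and $\sup_\Theta E|\hat B-B|^2\le C/T$.*

The lower bound rests on the next lemma, also proved in the Appendix. It represents a polynomial in $U$ by a signed mixture of nuisance parameters.

**Lemma 3.** *For every sufficiently small $\varepsilon>0$ there is a constant $C$ with the following property. If $n\ge1$, $P\in\mathcal P_n$ and $\|P\|\le1$, then some signed measure $\nu$ on $[-\varepsilon,\varepsilon]^m$, of total variation at most $e^{Cn}$, satisfies*
$$\Big|\int e^{-\lambda\cdot U(y)}\,d\nu(\lambda)-P(y)\Big|\le e^{-n}e^{|y|^2/16}\quad\text{for all }y.$$

We also use the elementary bound

$$\Big|e^x-\sum_{i\le j}x^i/i!\Big|\le R^{-j}e^{R|x|},\qquad R\ge1. \tag{6}$$

*Proof of Theorem 1.* Let $\vartheta^\star$ be the true parameter. Steps 1–3 prove the upper bound and Step 4 proves the lower bound.

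*Step 1: the pilot estimate and the design.* The precision matrix $\Omega_t$ of $Z_t$ has spectrum in $[a,b]$. Since $Y_t$ has no neighbours outside $Z_t$, the central block row of $\Omega_t$ is $(B^{\star\top},A^\star+\Lambda_t,B^\star)$. Gaussian integration gives $E\omega_t\asymp\eta^{3p}$ and
$$E(\omega_tZ_tZ_t^\top)=(E\omega_t)(\Omega_t+\eta^{-2}I)^{-1}=(E\omega_t)\{\eta^2I-\eta^4\Omega_t+O(\eta^6)\}.$$

The sums in $\tilde\Omega$ are $C\sqrt T/\eta$-Lipschitz functions of the data. By Gaussian concentration, they are within $T^{3/4}$ of their means with probability $1-O(1/T)$. As $T^{-1/4}\eta^{-3p-4}=\eta^2$, the matrix $\tilde\Omega$ is then within $C\eta^2$ of a weighted average of the $\Omega_t$. Hence

$$|\tilde\vartheta-\vartheta^\star|\le C\eta^2\le\eta. \tag{7}$$

Next put $\chi_t=(1-|y_{t-1}|^2-|y_{t+1}|^2)_+$ for even $t<T$. The density of $(y_{t-1},y_{t+1})$ is bounded below on the unit ball, so $E\chi_t\ge c$ and $E\chi_t|x_t(B)|^2\ge c|B|^2$. The sum $\sum_t\chi_t$ and the coefficients of the quadratic form $\sum_t\chi_t|x_t(B)|^2$ are $C\sqrt T$-Lipschitz. With probability $1-O(1/T)$, therefore,

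$$|\mathcal T|\ge cT,\qquad\sum_{t\in\mathcal T}|x_t(B)|^2\ge cT|B|^2\quad\text{for all }B. \tag{8}$$

*Step 2: one time point.* Condition on the data at odd times. The $y_t$, $t\in\mathcal T$, are then independent, with densities $c_te^{-v_t(\vartheta^\star;y)}w_t(y)$, where $w_t=e^{-q_{\Lambda_t}}$ and $c\le c_t\le C$. For small $\sigma$ and any polynomial $g$,

$$E\{g(y_t)e^{v_t(\vartheta^\star;y_t)}\phi_\sigma(y_t)\}=c_t\langle g,w_t\rangle_\sigma. \tag{9}$$

Fix $t\in\mathcal T$ and $\zeta=(A,B)$, and write $r,v,w$ for $r_t(\zeta;\cdot),v_t(\zeta;\cdot),w_t$. Even and odd functions are orthogonal. Thus $r$ is orthogonal to $\mathcal P_n$, and

$$\|r\|_\sigma^2=\sigma^4J_n(A)+\sigma^2|x_t(B)|^2. \tag{10}$$

Choose $K$ such that $|q_{\Lambda_t}(y)|\le K|y|^2$ throughout the model. By (6) with $R=e$, the Taylor polynomial $W\in\mathcal P_{n/2}$ of $w$ satisfies $|w-W|\le T^{-1}e^{3K|y|^2}$. Put $\sigma'=\sqrt2\sigma$. For small $\sigma$,

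$$e^{6K|y|^2}\phi_\sigma\le C\phi_{\sigma'},\qquad(w-1)^2\phi_\sigma\le C\sigma^4\phi_{\sigma'}, \tag{11}$$

with $C$ independent of $\sigma$. It follows that the bias is negligible:

$$|\langle r,w\rangle_\sigma|=|\langle r,w-W\rangle_\sigma|\le C\|r\|_\sigma/T. \tag{12}$$

To control the slope of the score, let $P'$ be the projection of $q_A$ onto $\mathcal P_{n/2}$ in $L^2(\phi_{\sigma'})$, and put $r'=v-P'$. By (4), (10) and Lemma 2, $\|r'\|_{\sigma'}\le C\|r\|_\sigma$, again with $C$ independent of $\sigma$. Since $P'W\in\mathcal P_n$,
$$\langle r,vw\rangle_\sigma=\langle r,r'\rangle_\sigma+\langle r,r'(w-1)\rangle_\sigma+\langle r,P'(w-W)\rangle_\sigma.$$

The first term equals $\|r\|_\sigma^2$. By (11), the second is at most $C\sigma^2\|r\|_\sigma^2$ in absolute value, and the third is at most $C\|r\|_\sigma|A|/T$. Lemma 2 gives $|A|\le C\sigma^{-2}n^{D/4+1}\|r\|_\sigma$. For a sufficiently small fixed $\sigma$ and large $T$, we obtain

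$$\langle r,vw\rangle_\sigma\ge\tfrac12\|r\|_\sigma^2. \tag{13}$$

*Step 3: the estimating equation.* Write $\Psi'(\vartheta)[\zeta,\zeta]$ for the derivative of $\Psi(\vartheta)[\zeta]$ in the direction $\zeta$. On the event (8), equations (9), (10) and (13) show that its conditional mean at $\vartheta^\star$ is at least $cT\|\zeta\|_J^2$.

For $|\zeta|\le1$, the summands in (5) and their first two derivatives in $\vartheta$ are bounded by $Cn^{D/2}$. This follows from Lemma 1(ii), uniformly over the bounded set of relevant $\vartheta$, provided $\sigma$ is small enough. Hoeffding's inequality now shows that, with probability $1-O(1/T)$,
$$\Psi'(\vartheta)[\zeta,\zeta]\ge cT\|\zeta\|_J^2-C(T^{3/4}+T\eta n^{D/2})|\zeta|^2\ge\tfrac12cT\|\zeta\|_J^2$$
for all $\zeta$ and all $|\vartheta-\vartheta^\star|\le2\eta$. The last inequality uses Lemma 2.

When (7) also holds, $\vartheta^\star$ is feasible in the definition of $\hat\vartheta$. Integrating along the segment between them gives
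$$cT\|\hat\vartheta-\vartheta^\star\|_J\le\|\Psi(\hat\vartheta)-\Psi(\vartheta^\star)\|_*\le2\|\Psi(\vartheta^\star)\|_*.$$

The function $e^{v_t(\vartheta^\star;\cdot)}w_t\phi_\sigma$ is bounded. Each summand of $\Psi(\vartheta^\star)[\zeta]$ therefore has conditional second moment at most $C\|\zeta\|_J^2$. By (12), its conditional mean is at most $C\|\zeta\|_J/T$ in absolute value. Conditional independence, applied along an orthonormal basis for $\|\cdot\|_J$, gives $E\|\Psi(\vartheta^\star)\|_*^2\le CT$.

On the exceptional events the error is bounded, so
$$E\|\hat\vartheta-\vartheta^\star\|_J^2\le C/T.$$
This proves both upper bounds.

*Step 4: the lower bound.* Set $B=0$, fix $A\in\mathcal A$ with $|A|=1$, and now let $n=\lfloor c_1\log T\rfloor$ for a small constant $c_1$. Apply Lemma 3, after a bounded rescaling, to the polynomial that attains $J_n(A)$. Write $\nu=\nu^+-\nu^-$ and $g^\pm=\int e^{-\lambda\cdot U}d\nu^\pm$. For $0<\delta\le\{TJ_n(A)\}^{-1/2}$, define
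$$F_0=1+\delta g^-,\qquad F_1=e^{-\delta q_A}(1+\delta g^+).$$

After normalization, $F_i\phi$ is a mixture of laws of $N$ replicates with precision matrices $I+i\delta A+\sum_j\lambda_jL_j$, where $i=0,1$. These satisfy the spectral bounds when $\varepsilon$ is small and $T$ is large. Drawing $\lambda$ independently at each time gives two priors on our model. The unit effects are fixed under each prior and differ by $\delta A$.

We have
$$F_1-F_0=\delta(g^+-g^--q_A)+(e^{-\delta q_A}-1+\delta q_A)+\delta g^+(e^{-\delta q_A}-1).$$
For small $\varepsilon$, also $g^+\le e^{Cn}e^{|y|^2/16}$. Hence
$$\|F_1-F_0\|\le\delta\{J_n(A)^{1/2}+Ce^{-n}\}+\delta^2e^{Cn}\le C\delta J_n(A)^{1/2},$$
where we used Lemma 2 and chose $c_1$ so that $e^{Cn}\le T^{1/4}$.

Since $F_0\ge1$, we have $\|\sqrt{F_1}-\sqrt{F_0}\|\le\|F_1-F_0\|$, and normalization increases this Hellinger distance by at most a factor of two. The total variation distance between the two laws of the whole time course is thus at most

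$$C\delta\{TJ_n(A)\}^{1/2}. \tag{14}$$

Choose $\delta\asymp\{TJ_n(A)\}^{-1/2}$ so that (14) is at most $1/2$. Le Cam's two-point argument gives $R_T(\ell)\ge c\,\ell(A)^2/\{TJ_n(A)\}$. Maximizing over $A$ and applying Lemma 2 completes the proof. □

It remains to understand when the projected information stays away from zero. The *fibre* through $y$ is the set $\{y':U(y')=U(y)\}$. Let $\mathcal N$ be the space of $A\in\mathcal A$ such that $q_A$ is constant on the fibre through almost every $y$.

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$c/T\le R_T(\ell)\le C(\log T)^{Np/2+2}/T.$$
*If $\ell$ vanishes on $\mathcal N$, then $R_T(\ell)\asymp1/T$. Otherwise $TR_T(\ell)\to\infty$. In the latter case, if also $I\in\mathcal L$, then $TR_T(\ell)\ge c(\log T)^\gamma$ for some $\gamma>0$.*

*Proof.* The displayed bounds follow from Theorem 1 and Lemma 2. Since $U$ has an exponential moment, polynomials are dense in the $L^2$ space of its law. Therefore
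$$J_n(A)\downarrow J_\infty(A)=E\operatorname{var}(q_A\mid U).$$
By Theorem 1, it suffices to show that $\mathcal N$ is the null space of $J_\infty$, and that $J_n(A)\le Cn^{-\gamma}$ for each $A\in\mathcal N$ when $I\in\mathcal L$.

We use basic facts of real algebraic geometry (Bochnak et al., 1998). The Zariski closure $X$ of $U(\mathbb R^D)$ has dimension equal to the maximal rank of the derivative of $U$. Its singular set has smaller dimension, and so does the image of the set where that rank is not maximal. Take a polynomial $h_0$ that vanishes on both sets but not on $X$, and put $h=h_0\circ U$. The set $\{h\ne0\}$ has full measure and is a union of fibres. On it, $U$ is a submersion into the regular part of $X$.

Clearly $J_\infty$ vanishes on $\mathcal N$. Conversely, let $q_A=g(U)$ almost everywhere, and suppose that $q_A$ takes two values on a fibre in $\{h\ne0\}$. Take neighbourhoods of two such points on which $q_A$ lies in disjoint intervals. Their images under $U$ overlap in an open subset of the regular part of $X$. By Fubini's theorem, $g$ lies in both intervals almost everywhere on this subset, which is impossible. Thus $q_A$ is constant on every fibre in $\{h\ne0\}$, and $A\in\mathcal N$.

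Now let $I\in\mathcal L$ and $A\in\mathcal N$. Choose all $L_j$ positive definite and put $u(y)=(U_j(y)^{1/2})_{j\le m}$. The compact set $K_\epsilon=\{|y|\le1/\epsilon,\ |h(y)|\ge\epsilon\}$ has Gaussian measure at least $1-C\epsilon^\beta$ for some $0<\beta\le1$ (Carbery and Wright, 2001).

Consider the minimum of $|u(y)-u(y')|$ over $y,y'\in K_\epsilon$ with $|q_A(y)-q_A(y')|\ge\epsilon$, capped at one. It is a positive semialgebraic function of $\epsilon$, so it is at least $\epsilon^s$ for some $s>0$ and all small $\epsilon$. With $M=C\epsilon^{-s-2}$, define
$$H_0(x)=\min_{y\in K_\epsilon}\big\{q_A(y)+M\big|(|x_1|,\dots,|x_m|)-u(y)\big|\big\}.$$
Then $|H_0(u(y))-q_A(y)|\le\epsilon$ on $K_\epsilon$. Let $H$ be $H_0$ truncated at $\pm\epsilon^{-\beta/4}$. It is $M$-Lipschitz and even in each variable, and $\|H(u)-q_A\|^2\le C\epsilon^{\beta/2}$.

Jackson's theorem gives a polynomial $Q$, even and of degree at most $j$ in each variable, with $|H-Q|\le CMj^{-1/2}$ on $[-\sqrt{Kj},\sqrt{Kj}]^m$. Here $K$ is a large constant. Outside this cube, Chebyshev's growth bound gives
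$$|Q(x)|\le CMe^{|x|^2/K}\le CMe^{-j}e^{2|x|^2/K}.$$
Thus $Q(u)\in\mathcal P_{mj}$ and $\|H(u)-Q(u)\|\le CMj^{-1/2}$. Taking $\epsilon$ to be a small power of $1/j$ finishes the proof. □

The case in which $\ell$ vanishes on $\mathcal N$ is the domain of conditional likelihood. Outside it the parametric rate is lost, but by at most a power of $\log T$, even with one replicate.

## 3 Model selection for partly time-varying networks

In this section the time-varying links form a graph $G$ on the $p$ genes. The space $\mathcal L$ consists of all symmetric matrices supported on the diagonal and the edges of $G$. The space $\mathcal A$ is spanned by the matrices $E_{uv}=e_ue_v^\top+e_ve_u^\top$ for any chosen set of non-edges. We write $R_T(uv)$ for the minimax risk of the entry $A_{uv}$.

Let $z_1,\dots,z_p\in\mathbb R^N$ be the columns of $y$. Then $U$ records the $|z_i|^2$ and the products $z_i\cdot z_j$ along the edges, while $q_{E_{uv}}=z_u\cdot z_v$.

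Changing the signs of columns preserves $\mathcal P_n$ and the Gaussian measure. Distinct pairs $uv$ transform by distinct characters of this group, so $J_n$ is diagonal in the basis $(E_{uv})$. Theorem 1 becomes

$$R_T(uv)\asymp\frac1{T\,J_{\lceil\log T\rceil}(E_{uv})}. \tag{15}$$

The rate for one link therefore does not depend on which other links carry unit effects.

### 3.1 Replicates and global rigidity

A placement of the vertices of a graph in $\mathbb R^d$ is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Two vertices are *globally linked* in $\mathbb R^d$ if, for every generic placement, all placements with the same edge lengths give the same distance between them (Jackson et al., 2006). A graph is *globally rigid* if all pairs are globally linked. The *cone* over $G$ is obtained by adding a vertex adjacent to all others.

**Theorem 3.** *In the setting of this section, $R_T(uv)\asymp1/T$ if and only if $u$ and $v$ are not globally linked in the cone over $G$ in $\mathbb R^N$. If they are globally linked, then $R_T(uv)\ge c(\log T)^\gamma/T$ for some $\gamma>0$.*

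*If $N\ge2$ and all non-edges carry unit effects, then none of them has rate $1/T$ if and only if $G$ is globally rigid in $\mathbb R^{N-1}$.*

*Proof.* Place the apex of the cone at the origin and vertex $i$ at $z_i$. Knowing the edge lengths is equivalent to knowing $U(y)$. Given these lengths, knowing $|z_u-z_v|$ is equivalent to knowing $z_u\cdot z_v$.

The set of $y$ on whose fibre $z_u\cdot z_v$ is not constant is semialgebraic and defined over $\mathbb Q$. It has measure zero exactly when it contains no generic point. Thus $E_{uv}\in\mathcal N$ exactly when $u$ and $v$ are globally linked in the cone. The first two claims follow from (15) and Theorem 2.

The last claim follows from the theorem of Connelly and Whiteley (2010): a graph is globally rigid in $\mathbb R^d$ if and only if its cone is globally rigid in $\mathbb R^{d+1}$. □

Global rigidity can be decided in randomized polynomial time (Gortler et al., 2010).

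There is also a simple sufficient condition for the parametric rate. Suppose that the genes can be ordered so that each has at most $N-1$ earlier neighbours in $G+uv$. The Jacobian of $(U,z_u\cdot z_v)$ is then block triangular and has full row rank almost everywhere. Hence $R_T(uv)\asymp1/T$, however large the degrees of the hubs.

### 3.2 Exact rates

Let $k$ be the smallest number of other vertices whose removal separates $u$ from $v$ in $G$.

**Theorem 4.** *In the setting of this section, every graph satisfies*
$$R_T(uv)\le C\,\frac{(\log T)^{(k-N+1)_+/2}}T.$$
*If $N=1$, or if $G$ is decomposable, then*
$$R_T(uv)\asymp\frac{(\log T)^{(k-N+1)_+/2}}T.$$

*Proof.* By (15), it suffices to estimate $J_n(E_{uv})$.

*Lower bound on the information.* Let $S$ be a separator of size $k$, let $y_S$ be the corresponding $N\times k$ submatrix, and put $f=z_u\cdot z_v-P$ with $P\in\mathcal P_n$.

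Suppose that $y_S$ has rank less than $N$, and take a unit vector $e$ orthogonal to its columns. Reflect in $e^\perp$ all columns in the component of $G-S$ that contains $u$. This preserves $U$ and the Gaussian law of the columns outside $S$. It changes $f$ by $-2(e\cdot z_u)(e\cdot z_v)$, which has $L^2$ norm two. Therefore the mean of $f^2$ over the columns outside $S$ is at least one.

If $k<N$, this always applies and $J_n(E_{uv})\ge1$, which proves both claims in this case.

If $k\ge N$, let $\xi$ be the component of the first row of $y_S$ orthogonal to its other rows. Conditionally on everything else, $\xi$ is standard Gaussian in dimension $k-N+1$. Lemma 1(i), applied in this dimension, gives
$$(f|_{\xi=0})^2\le Cn^{(k-N+1)/2}E_\xi f^2.$$
At $\xi=0$ the matrix $y_S$ has rank less than $N$. Integrating over the other variables yields $J_n(E_{uv})\ge cn^{-(k-N+1)/2}$.

*A polynomial cutoff.* For the reverse inequality, assume $k\ge N$. For odd $j$ and a large constant $K$, define $\psi$ by
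$$\psi(Kjx^2)=\Big\{\frac{\sin(j\arcsin x)}{jx}\Big\}^p.$$
Up to sign, the numerator is the Chebyshev polynomial of degree $j$. It is bounded in absolute value by $\min(1,j|x|)$ on $[-1,1]$ and by $e^{jx^2}$ elsewhere. Thus $\psi$ is a polynomial of degree at most $pj$, with

$$\psi(0)=1,\qquad|\psi(s)|\le C(1+js)^{-p/2}e^{ps/K}\quad(s\ge0). \tag{16}$$

*One replicate.* Put $\psi_i=\psi(z_i^2)$ for $i\ne u,v$, and expand
$$z_uz_v=z_uz_v\sum_S\prod_{i\in S}\psi_i\prod_{i\notin S\cup\{u,v\}}(1-\psi_i),$$
where $S$ ranges over all sets of vertices other than $u$ and $v$.

If $S$ does not separate $u$ from $v$, take a path between them that avoids $S$. Each $1-\psi_i$ is divisible by $z_i^2$. The product of $z_uz_v$ with these squares along the interior of the path equals the product of the edge statistics along the path. Hence the term indexed by $S$ belongs to $\mathcal P_{Cj}$.

If $S$ separates $u$ from $v$, then $|S|\ge k$. By (16) and independence, the term has squared norm at most $Cj^{-|S|/2}$. Therefore $J_{Cj}(E_{uv})\le Cj^{-k/2}$.

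*Decomposable graphs.* In a junction tree, take a shortest path of cliques $K_0,\dots,K_l$ with $u\in K_0$ and $v\in K_l$. Each $S_i=K_{i-1}\cap K_i$ contains neither endpoint and separates them, so $|S_i|\ge k$. Put $W_i=y_{S_i}y_{S_i}^\top$ and
$$P=z_u^\top\{I-\psi(W_1)\}\cdots\{I-\psi(W_l)\}z_v.$$
Every factor is a polynomial in $W_i$ without constant term. The sets $\{u\}\cup S_1$, $S_i\cup S_{i+1}$ and $S_l\cup\{v\}$ are complete. Expanding the product therefore shows that $P\in\mathcal P_{Cj}$.

For large $K$, telescoping and (16) give
$$(z_u\cdot z_v-P)^2\le Ce^{|y|^2/4}\sum_i\{1+j\lambda_{\min}(W_i)\}^{-p}.$$
Each diagonal entry of $W_i^{-1}$ is the reciprocal of a $\chi^2$ variable with $|S_i|-N+1$ degrees of freedom. Since $\lambda_{\min}(W_i)^{-1}\le\operatorname{tr}W_i^{-1}$,
$$\Pr\{\lambda_{\min}(W_i)\le s\}\le Cs^{(k-N+1)/2}.$$
Up to a constant, the factor $e^{|y|^2/4}$ only doubles the Gaussian variance. Integration gives $J_{Cj}(E_{uv})\le Cj^{-(k-N+1)/2}$, as required. □

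The restriction in the second claim cannot be dropped. For $G=K_{3,3}$ and $N=3$, every non-edge has $k=3$. This graph is not globally rigid in the plane, because it is not rigid after the removal of an edge (Hendrickson, 1992). By Theorem 3 and symmetry, all its non-edges have rate $1/T$.

### 3.3 Detecting a link

**Corollary 1.** *In the setting of this section, consider selecting between $A_{uv}=0$ and $|A_{uv}|\ge\delta_T>0$. If $\delta_T^2/R_T(uv)\to\infty$, thresholding $|\hat A_{uv}|$ at $\delta_T/2$ is uniformly consistent. If $\delta_T^2/R_T(uv)\to0$, the two worst-case error probabilities of any rule have sum at least $1-o(1)$.*

*Proof.* The first claim follows from Theorem 1 and Markov's inequality. The second follows from (14), with $A$ proportional to $E_{uv}$. □

In a regular model of fixed dimension, the BIC detects effects that exceed a constant multiple of $(\log T/T)^{1/2}$. If $k\ge N+2$, and either $N=1$ or $G$ is decomposable, no selection criterion can do so uniformly here.

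## 4 Applications to experiments with few replicates

**Duplicate time courses.** The experiment analysed by Vinciotti et al. (2016) has two replicates. For this design, in the setting of Section 3, a constant link has rate $1/T$ exactly when $k\le1$. Sufficiency is Theorem 4. If $k\ge2$, Menger's theorem gives a cycle through $u$ and $v$. A cycle is globally rigid on the line, so its cone is globally rigid in the plane, and Theorem 3 gives necessity.

An unrestricted mean profile costs exactly one replicate. From $N+1$ replicates we can form $N$ independent centred contrasts. Conversely, give the mean the Gaussian prior with covariance $(a^{-1}I-\Theta^{-1})/(N+1)$. The sample mean is then independent of the contrasts, and its law does not depend on $\Theta$. The two minimax risks therefore agree.

For duplicates with an unknown mean profile, Theorem 4 thus gives
$$R_T(uv)\asymp(\log T)^{k/2}/T\quad\text{for every graph }G.$$

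**Regression without residual degrees of freedom.** Suppose that a response is regressed on $k$ Gaussian covariates in $T$ independent groups of size $N$. The coefficients and the covariance of the covariates are specific to each group, subject to (2), while the error variance is common. Label the response by $0$. Then $\mathcal A$ is spanned by $e_0e_0^\top$, and $\mathcal L$ consists of the symmetric matrices whose $(0,0)$ entry is zero.

For $N\le k$, least squares fits every group exactly. Nevertheless, the error precision, and hence the error variance, has minimax risk of order
$$(\log T)^{(k-N+1)/2}/T.$$

The proof of Theorem 4 applies with two changes, taking $S$ to be the set of covariates. If $e$ is orthogonal to the columns of $y_S$, then $U$ does not involve $e\cdot z_0$. The mean of $(|z_0|^2-P)^2$ over $z_0$ is then at least $\operatorname{var}\{(e\cdot z_0)^2\}=2$, which replaces the reflection argument. For the reverse bound, use $P=z_0^\top\{I-\psi(y_Sy_S^\top)\}z_0$.

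**An iterated logarithm.** The condition $I\in\mathcal L$ cannot be omitted from the last claim of Theorem 2. Let $p=2$ and $N=1$, let $\mathcal A$ be spanned by $I$, and let $\mathcal L$ consist of the symmetric matrices of trace zero. Then
$$R_T(\ell)\asymp(\log\log T)^3/T.$$

To see this, note that $q_I$ has a standard exponential law. By rotation invariance, its best approximation in $\mathcal P_n$ is a polynomial in $q_I^2$. Hence $J_n(I)$ is comparable to the squared distance from $|x|$ to the polynomials of degree at most $n$, under the density $\mu(x)=\{2\cosh(\pi x/2)\}^{-1}$. Approximation for this type of weight is studied by Bizeul and Klartag (2025). We give the short computation that we need.

The orthonormal polynomials for $\mu$ have generating function $(1+s^2)^{-1/2}e^{x\arctan s}$. The coefficients $a_j$ of $|x|$ therefore satisfy
$$\sum_ja_js^j=(1+s^2)^{-1/2}\Phi(\arctan s),\qquad\Phi(z)=\int|x|e^{zx}\mu(x)\,dx.$$
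Integration by parts gives $\Phi(z)=z^{-2}+O(|z|^{-3})$ as $|z|\to\infty$ in closed substrips of $|\operatorname{Re}z|<\pi/2$.

The generating function is even and is analytic outside the two imaginary rays leaving the unit disc at $\pm i$. Near $i$, in sectors avoiding the ray, it is asymptotic to a non-zero multiple of $(1+is)^{-1/2}\{\log(1+is)\}^{-2}$. The transfer theorem of Flajolet and Odlyzko (1990) gives $|a_j|\asymp j^{-1/2}(\log j)^{-2}$ for large even $j$. Thus $J_n(I)\asymp\sum_{j>n}a_j^2\asymp(\log n)^{-3}$, and Theorem 1 gives the stated rate.

## 5 Conclusions

In this paper, we have determined how well the unit effects of a factorial Gaussian graphical model can be estimated in the presence of arbitrary interaction effects at lag zero. Under (1) and (2), the minimax rate is given by the projected information of order $\log T$, and a single tapered score estimator attains it for all linear functionals. For graphs, global rigidity determines which numbers of replicates give the parametric rate. For one replicate or a decomposable graph, the size of a smallest separator gives the exact logarithmic loss.

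The results are asymptotic in $T$, with constants that depend on $p$ and $N$, so they give no numerical guarantee for a short time course. They do not cover interaction effects at lag one. For non-decomposable graphs with $N\ge2$, formula (15) still holds, but we have only bounded its logarithmic factor when the endpoints are globally linked.

## Appendix

### Proof of Lemma 1

Expand $f$ in the orthonormal Hermite basis $(h_\beta)$. For any linear functional $F$, the Cauchy–Schwarz inequality gives
$$|F(f)|^2\le\|f\|^2\sum_{|\beta|\le4n}|F(h_\beta)|^2.$$
In one dimension, $h_i'=\sqrt i\,h_{i-1}$ and $\sum_{i\le4n}h_i(0)^2\le C\sqrt n$. These give (i). Cramér's inequality $|h_i(x)|\le Ce^{x^2/4}$ gives (ii).

For complex $y$, Mehler's formula gives $\sum_\beta2^{-|\beta|}|h_\beta(y)|^2\le Ce^{|y|^2}$. Hence $|f(y)|\le C4^n\|f\|e^{|y|^2/2}$, which covers $j=0$ in (iii). For $|y|=1$ and $1\le j\le2n$, apply Cauchy's estimate to $z\mapsto f(zy)$ on $|z|=\sqrt j$. This gives $|f_j(y)|\le C4^ne^{j/2}j^{-j}\|f\|$ and proves (iii). □

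### Proof of Lemma 3

The case $m=0$ is trivial. Otherwise, the coordinates of $U$ may satisfy algebraic relations, so we first find a representation of $P$ with controlled coefficients.

Let $X\subset\mathbb C^m$ be the Zariski closure of $U(\mathbb C^D)$. It is an irreducible cone. We use two results from complex analysis.

1. If $E\subset X$ is compact and not pluripolar in $X$, then for each compact $X'\subset X$ there is a $C$ such that $\sup_{X'}|Q|\le C^{\deg Q}\sup_E|Q|$ for all polynomials $Q$ (Sadullaev, 1983).
2. There are a compact $X'\subset X$ and a $C$ such that every holomorphic $g$ on $X$ with $\sup_{X'}|g|\le1$ has an entire extension bounded by $C$ on the unit polydisc. This follows from Cartan's extension theorem and the open mapping theorem for Fréchet spaces (Gunning and Rossi, 1965).

Take $E=U(\{y\in\mathbb C^D:|y|\le1\})$. It contains an open subset of the regular part of $X$, so it is not pluripolar.

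Write $P=\sum_{j\le n}Q_j(U)$, with $Q_j$ homogeneous of degree $j$. Lemma 1(iii) gives $\sup_E|Q_j|\le C^n/j!$. By the two results above, $Q_j$ agrees on $X$ with an entire function bounded by $C^n/j!$ on the unit polydisc. Since $X$ is a cone, the degree $j$ part of this function also agrees with $Q_j$ on $X$. Cauchy's estimates, followed by taking real parts of the coefficients, give

$$P=\sum_{|\alpha|\le n}c_\alpha U^\alpha,\qquad\sum_\alpha\alpha!\,|c_\alpha|\le C^n. \tag{17}$$

Let $d\ge n$. If a polynomial of degree at most $d$ is bounded by one on $[-\varepsilon,\varepsilon]^m$, its coefficient of $\lambda^\alpha$ is at most $3^{md}\varepsilon^{-|\alpha|}$ in absolute value. This follows from Bernstein's growth inequality and Cauchy's estimate in each variable. By (17), the functional
$$Q\longmapsto\sum_\alpha(-1)^{|\alpha|}c_\alpha\,\partial^\alpha Q(0)$$
on these polynomials has norm at most $C^n3^{md}$, where $C$ now depends on $\varepsilon$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu$ on the cube with at most this total variation.

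Applied to the degree $d$ Taylor polynomial of $\lambda\mapsto e^{-\lambda\cdot U(y)}$, the functional returns $P(y)$. Put $R=3^me$, and take $\varepsilon$ so small that $R|\lambda\cdot U(y)|\le|y|^2/16$ on the cube. Then (6) gives
$$\Big|\int e^{-\lambda\cdot U}\,d\nu-P\Big|\le C^ne^{-d}e^{|y|^2/16}.$$
Taking $d$ to be a sufficiently large multiple of $n$ proves the lemma. □
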